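# A Polynomial Algorithm for Learning Deterministic Context Free Languages of Bounded Degree from Queries and a Representative Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree of a deterministic pushdown automaton is the largest number of states in which a stack symbol, met in a given state, can eventually be popped. We prove that for every fixed $m$, the languages of automata of degree at most $m$ can be learned exactly in polynomial time from membership queries, equivalence queries and an arbitrary representative sample, that is, a set of strings illustrating each way of popping. The time is $n^{O(m^2)}$, where $n$ bounds the size of the automaton, the size of the sample and the length of the counterexamples. The learner receives no structural information. Its hypotheses, including those submitted in equivalence queries, are feature grammars rather than automata: they compute the contexts of substrings and can be parsed in cubic time. Every deterministic context free language has finite degree, and a bound on the number of states gives a bound on the degree.

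## 1 Introduction

Distributional learning builds grammars out of things that can be observed, namely the contexts in which strings occur. Clark, Eyraud and Habrard [1] showed that a grammar whose features are contexts can be read off from membership queries. Their result has two limitations, both of which they point out. It needs assumptions on context distributions that fail for very small deterministic languages. It also bounds only the time for each update, and not the total work needed to reach a correct grammar. Later work has weakened the assumptions [2], but keeps the same criterion of efficiency.

One would like a bound on the total work, polynomial in the size of an ordinary description of the language, such as a parser. Bounds of this kind are known for finite automata [3] and for simple deterministic grammars [4, 5], which are pushdown automata with a single state. With two states a new difficulty appears. The learner must determine both where a constituent ends and in which state. The continuation from one state may imitate the continuation from another, so that these events need not be visible in any given context.

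In this paper we obtain a polynomial bound for every fixed number of states, and more generally for every fixed degree. The stack alphabet is unrestricted, silent moves are allowed, and nothing is assumed about context distributions. As in [5], the learner has membership queries, equivalence queries and a representative sample. As in [1, 4], its hypotheses belong to a larger class than the targets.

Section 3 introduces these hypotheses, which we call *parity feature grammars*. Section 4 shows how to construct one from queries, and what can be learned when the construction fails. Section 5 gives the algorithm and the main result: in this model, the language of an automaton of degree at most $m$ is identified exactly in time $n^{O(m^2)}$.

## 2 Basic Definitions

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. We write $s_{\le i}$ for the prefix of $s$ of length $i$ and $s_{>i}$ for the rest of $s$. For a finite set of strings $S$, $Sub(S)$ is the set of their nonempty substrings and $\|S\|$ is their total length. We identify a language $L$ with its characteristic function, and put $u^{-1}L=\{s \mid us\in L\}$. A *context* is a pair of strings $(l,r)$. Given the target language $L$ and a set of contexts $F$, we write
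$$F(y)=\{(l,r)\in F \mid lyr\in L\}.$$

**Definition 1.** *A deterministic pushdown automaton (DPDA) has finite sets $Q$ of states and $\Gamma$ of stack symbols. Each pair $(q,Z)\in Q\times\Gamma$ is of one of two kinds.*

- *A silent pair has a single move, which reads nothing, pops $Z$ and enters a new state.*
- *A reading pair has one move for each letter, which replaces $Z$ by at most two symbols and enters a new state. Some reading pairs are accepting.*

*The initial configuration has one symbol on the stack, and no computation from it empties the stack.*

The *configuration of* a string $u$ is the one reached by reading $u$ and then making all possible silent moves. Its state and top symbol form the *mode* of $u$. The string is accepted if its mode is accepting. By a mode we always mean the mode of some string. We put $N=|Q||\Gamma|$.

**Definition 2.** *Let $A=(q,Z)$ be a mode. A string $x$ is an* exit word *from $A$ to $q'$ if the computation started in state $q$ with stack $Z$ reads all of $x$ and then, possibly after silent moves, has an empty stack and is in state $q'$. The state $q'$ is an* exit *of $A$ if $uxz$ is accepted for some $u$ of mode $A$, some such $x$ and some $z$.*

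*The* degree *of the automaton is the largest number of exits of a mode. A finite set $S$ is a* representative sample *if, for every mode $A$ and every exit $q'$ of $A$, the set $Sub(S)$ contains an exit word from $A$ to $q'$.*

An automaton of degree $m$ has a representative sample of at most $mN$ accepted strings. The learner is not told which substrings are exit words.

Textbook constructions bring an arbitrary DPDA with $k$ states, accepting by final state, into the form of Definition 1, with polynomial increase in size and degree at most $2k$. One adds a bottom symbol, a sink state that never pops, and a bit recording whether a final state has been visited since the last letter. One then precomputes the silent computation from each pair, and uses the nonempty suffixes of pushed strings as stack symbols. Representative samples always refer to the automaton in this form.

From now on $L$ is the language of a DPDA of degree at most $m$, where $m\ge1$, and $S$ is a representative sample for it.

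## 3 Parity Feature Grammars

We begin with two facts about automata that explain the shape of the representation.

A *tree* over a finite set of strings $W$ is a nonempty prefix-closed subset of $\Sigma^*$, possibly infinite, whose elements are called nodes. An *inner* node has a label in $\{0,1\}$, and all its one-letter extensions are nodes. Every other node is a *leaf*, which has a label in $W$ and no extensions. A tree is *proper* if $\lambda$ is inner. Otherwise it is a single leaf, which we identify with its label.

For a tree $H$ and a string $u$, define a language $H[u]$ as follows. If $s$ is an inner node, $H[u](s)$ is its label. If $s=s_1s_2$ and $s_1$ is a leaf labelled $x$, then $H[u](s)=L(uxs_2)$. In particular $x[u]=(ux)^{-1}L$. A proper tree $H$ has a subtree $a^{-1}H$ for each letter $a$, and $(a^{-1}H)[u]=a^{-1}(H[u])$.

**Lemma 1.** *For every mode $A$ there are a set $W_A\subseteq Sub(S)$ of at most $m$ exit words from $A$, and a proper tree $T_A$ over $W_A$, such that $T_A[u]=u^{-1}L$ for all $u$ of mode $A$.*

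*Proof.* Let $A=(q,Z)$, and form $W_A$ by choosing an exit word in $Sub(S)$ for each exit of $A$. Run the automaton from state $q$ with stack $Z$. A string after which the stack is still nonempty, once all silent moves are made, is an inner node. Its label says whether the pair reached is accepting. An exit word to an exit $q'$ is a leaf, labelled by the word chosen for $q'$. At an exit word to any other state, attach the tree whose labels are all $0$.

If $u$ has configuration $(q,Z\gamma)$, then all exit words to a state $q'$ lead to the same configuration $(q',\gamma)$. This configuration accepts nothing unless $q'$ is an exit. The claim follows. □

The next lemma supplies names for the configurations hidden in a stack. For a string $t$, let
$$Ext(t)=\{t'x \mid t' \text{ is a prefix of } t,\ x\in Sub(S)\cup\{\lambda\}\}.$$

**Lemma 2.** *For every $t$ there is a set $Pop(t)$, with $t\in Pop(t)\subseteq Ext(t)$, that has the following property. If $p\in Pop(t)$ has mode $A$ and $x\in W_A$, then $(px)^{-1}L$ is either empty or equal to $p'^{-1}L$ for some $p'\in Pop(t)$.*

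*Proof.* Let the configuration of $t$ have stack $Z_1\cdots Z_h$, with the top on the left. For $1\le i<h$, call $(q',Z_{i+1}\cdots Z_h)$ *exposed* if some computation from the configuration of $t$ reaches it at the first moment when the height is $h-i$.

Take an exposed configuration that accepts some string. In the computation on $t$, consider the last move that raises the height from $h-i$ to $h-i+1$. It reads the last letter of a prefix $t'$ of $t$. The height does not fall to $h-i$ again during this computation. So no silent move follows that move, and the configuration of $t'$ has a stack of the form $Z'Z_{i+1}\cdots Z_h$. From there $Z'$ can be popped in state $q'$ on the way to acceptance. Thus $q'$ is an exit of the mode of $t'$, and has an exit word $x'\in Sub(S)$. The string $t'x'\in Ext(t)$ leads to the exposed configuration.

Let $Pop(t)$ consist of $t$ and one such string for each exposed configuration that accepts something. Silent moves only pop, so the configuration of each $p\in Pop(t)$ is either that of $t$ or an exposed one. Reading $x\in W_A$ pops its top symbol and again leads to an exposed configuration. □

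To decide whether $py\in L$, we would therefore like to find the point in $y$ where the top symbol is popped, and continue from another member of $Pop(t)$. We look for a suitable point by watching the contexts of the prefixes of $y$.

### 3.1 Detectors

**Definition 3.** *A* detector *$D$ consists of a set $W\subseteq Sub(S)$ with $|W|\le m$ and a sequence of levels $(n_k,F_k,J_k)$, $1\le k\le h$, where $0\le h\le 2m$. Here:*

- *$n_1\le\dots\le n_h$ are natural numbers;*
- *$F_1\subseteq\dots\subseteq F_h$ are finite sets of contexts, with $|r|\le n_k$ for all $(l,r)\in F_k$;*
- *each $J_k$ is a subset of $W$.*

*The detector also stores the sets $F_k(x)$ for $x\in J_k$. We put $n_0=0$, $F_0=J_0=\emptyset$ and $\kappa(j)=\max\{k \mid n_k\le j\}$.*

The detector *scans* a string $s$ by considering $i=0,1,\dots,|s|$ in turn. With $k=\kappa(|s|-i)$, it tests whether
$$F_k(s_{\le i})=F_k(x)\quad\text{for some } x\in J_k. \tag{1}$$
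At the first $i$ where this holds it *stops at* $(i,x)$, taking the lexicographically first such $x$. It may not stop at all.

The levels ensure that a context $(l,r)$ is applied to $s_{\le i}$ only when
$$|s_{\le i}\,r|\le|s|. \tag{2}$$

### 3.2 Grammars

**Definition 4.** *A* parity feature grammar *$G$ has a finite set $\mathcal D$ of detectors, a finite set $V$ of strings, and finite sets of strings $P_v$ and $E_v\supseteq P_v\Sigma$ for each $v\in V$. Its* features *are the contexts $(u,v)$ with $v\in V$ and $u\in P_v$. They must include $(\lambda,\lambda)$ and all contexts of the detectors. Each feature has a stored bit.*

*Each pair $(p,v)$ with $p\in E_v$ has one* rule*, which is a set of* terms *of the forms*

- *$\langle D,x,p'\rangle$, where $D\in\mathcal D$, $x$ belongs to the set $W$ of $D$, and $p'\in E_v$;*
- *$\langle D,u\rangle$, where $D\in\mathcal D$ and $u\in P_v$.*

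The grammar defines bits $f(u,y,v)$ for $u\in P_v$ and $g(p,y,v)$ for $p\in E_v$. They are intended to equal $L(uyv)$ and $L(pyv)$.
$$f(u,\lambda,v)=\text{the stored bit of }(u,v), \tag{3}$$
$$f(u,ay,v)=g(ua,y,v), \tag{4}$$
$$g(p,y,v)=\text{the sum modulo 2 of the values on } y \text{ of the terms in the rule of }(p,v). \tag{5}$$

To evaluate a term, let $D$ scan $yv$ at the positions $i\le|y|$ only, using $f(l,y_{\le i},r)$ in place of $L(l\,y_{\le i}\,r)$.

- If it stops at $(i,x)$ with $i\ge1$, then $\langle D,x,p'\rangle$ has value $g(p',y_{>i},v)$.
- If it does not stop at any of these positions, then $\langle D,u\rangle$ has value $f(u,y,v)$.
- In all other cases the value is $0$.

The language of the grammar is $L(G)=\{w \mid f(\lambda,w,\lambda)=1\}$.

The recursion is well founded: proceed by increasing $|y|$, and compute $f$ before $g$. By (2), the computation for $w$ uses only values in which $y$ is a substring of $w$ and $|yv|\le|w|$. Dynamic programming therefore decides membership in time cubic in $|w|$ and polynomial in the size of $G$.

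*Example.* Let $L$ consist of the strings over $\{a,b\}$ with unequal numbers of the two letters. Take $W=J_1=\{b\}$, $n_1=0$ and $F_1=\{(a,\lambda),(aa,\lambda)\}$. This detector $D$ stops at the first prefix with one more $b$ than $a$. The rule $\{\langle D,b,a\rangle,\langle D,a\rangle\}$ is correct for $(aa,\lambda)$. Indeed $L(aay)=L(ay_{>i})$ if $D$ stops at position $i$, and $L(aay)=L(ay)$ otherwise.

## 4 Inference

The learner holds a set $\mathcal D$ of detectors and a finite set $K$ of strings that contains $\lambda$ and is closed under substrings. Let $\ell$ be the greatest length in $K$. Let $F$ consist of $(\lambda,\lambda)$ and the contexts of the detectors, and let $V$ be the set of their right parts. For each $v\in V$ the learner also holds a finite set of strings $B_v$. We call these data a *table*, and put
$$P_v=\{l \mid (l,v)\in F\}\cup B_v,\qquad Ext_v=\bigcup_{t\in P_v\Sigma}Ext(t),\qquad K_v=\{y\in K \mid |yv|\le\ell\}.$$

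Consider all terms with $p'\in Ext_v$ or $u\in P_v$. The *true value* of a term on $y$ is obtained by using membership in $L$ wherever its evaluation calls $f$ or $g$. A rule for $(p,v)$ is *consistent* if, for every $y\in K_v$, the true values of its terms sum to $L(pyv)$ modulo 2. The consistent rules are the solutions of a linear system over $GF(2)$, with one unknown for each term.

**Definition 5.** *A set $E\subseteq Ext_v$ is* self-supporting *if, for every $p\in E$, the pair $(p,v)$ has a consistent rule in which all terms $\langle D,x,p'\rangle$ have $p'\in E$. Let $E_v$ be the largest such set. The table is* closed *if $P_v\Sigma\subseteq E_v$ for all $v\in V$.*

We compute $E_v$ by starting from $Ext_v$ and repeatedly deleting strings that have no suitable rule, which is tested by Gaussian elimination. A closed table gives a grammar: choose one such rule for each $p\in E_v$, and store the bits $L(uv)$.

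**Lemma 3.** *Let $G$ be the grammar of a closed table, and suppose that $L(G)$ and $L$ differ on $w$. When the substrings of $w$ are added to $K$, some rule of $G$ ceases to be consistent.*

*Proof.* After the addition, every value $g(p,y,v)$ used in the computation for $w$ has $y\in K_v$. If all the rules were still consistent, induction along (3)–(5) would show that every value used is the intended one. This would give $f(\lambda,w,\lambda)=L(w)$. □

It remains to deal with tables that are not closed. The cause may be an inadequate detector or an inadequate set $B_v$, and we treat these in turn.

### 4.1 Faithful Detectors

For a tree $H$ over $W$ and a set of contexts $C$, write
$$C(H,y)=\{(l,r)\in C \mid yr\in H[l]\}.$$
For a leaf $x$ we have $C(x,y)=C(xy)$. A detector scans $s$ *in $H$* by using $F_k(H,s_{\le i})$ on the left of (1).

**Definition 6.** *A detector $D$* fails *on $(H,u,u',s)$ if, when it scans $s$ in $H$, either*

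- *it stops at $(i,x)$ and $H[u](s)\ne L(u\,x\,s_{>i})$, or*
- *it does not stop and $H[u](s)\ne H[u'](s)$.*

A detector is not required to stop when the automaton pops. It may stop later, at a point where the continuation is equivalent to that of another exit. When $H$ is a leaf, failure can be tested with membership queries.

**Definition 7.** *A set of contexts $C$* isolates *$x\in W$ if no proper tree $H$ over $W$ has $C(H,\lambda)=C(x)$. A detector is* faithful *to a mode $A$ if:*

1. *$W=W_A$, and the left part of each of its contexts has mode $A$;*
2. *each $J_k$ is the set of strings isolated by $F_k$;*
3. *the number $|J_k|+|\{F_k(x) \mid x\in W\}|$ increases strictly with $k=0,\dots,h$.*

The empty set of contexts isolates nothing. So the detector with $W=W_A$ and no levels is faithful to $A$. Deleting final levels of a faithful detector leaves it faithful. By condition 1 and Lemma 1, a faithful detector scans a string in $T_A$ exactly as it does in (1).

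The *signature* of a detector is $(n_1,\dots,n_h)$, padded with $\infty$ to length $2m$. Signatures are ordered lexicographically.

Let $D$ have $h<2m$ levels, and let $|s|\ge n_h$. An *extension of $D$ by $(u,u',s)$* adds a level $(|s|,F_{h+1},J)$, where $J$ is any subset of $W$ and
$$F_{h+1}=\{(u,s),(u',s)\}\cup\{(l,s_{\le i}\,r) \mid 0\le i\le|s|,\ (l,r)\in F_{\kappa(|s|-i)}\}. \tag{6}$$
Here $\kappa$ is that of $D$. The case $i=0$ shows that $F_h\subseteq F_{h+1}$, and by (2) all right parts have length at most $|s|$. So an extension is a detector. The set (6) is chosen so that whether $D$ fails on $(H,u,u',s)$ depends on $H$ only through $F_{h+1}(H,\lambda)$.

The procedure **Repair**$(v)$ works as follows. Let $Y$ be the set of all suffixes of the strings $yv$ with $y\in K_v$. Consider every detector $D$ already in $\mathcal D$ that has $h<2m$ levels, and every pair $u,u'\in B_v$. Choose one shortest $s\in Y$ with $|s|\ge n_h$ such that $D$ fails on $(x,u,u',s)$ for some leaf $x\in W$. If there is such an $s$, add all extensions of $D$ by $(u,u',s)$ to $\mathcal D$.

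**Lemma 4.** *Suppose that $\mathcal D$ is closed under deletion of final levels and contains a detector $D$ faithful to $A$. Suppose that $D$ fails on $(T_A,u,u',yv)$, where $u,u'\in B_v$ have mode $A$ and $y\in K_v$. Then after* Repair$(v)$, *the set $\mathcal D$ contains a detector that is faithful to $A$ and has a smaller signature than $D$.*

*Proof.* Let $j$ be the least length of a string $s\in Y$ such that $D$ fails on $(H,u,u',s)$ for *some* tree $H$ over $W_A$. Put $k=\kappa(j)$, and let $D'\in\mathcal D$ consist of the first $k$ levels of $D$. The two detectors behave identically on strings of length at most $j$.

We first show that if $s\in Y$ has length $j$ and $H$ is proper, then $D$ does not fail on $(H,u,u',s)$. The scan cannot stop at position $0$, because the members of $J_k$ are isolated by $F_k$. If $s=\lambda$, the scan therefore does not stop, and $H[u](\lambda)$ and $H[u'](\lambda)$ both equal the label of the root. If $s=as'$, the rest of the scan is the scan of $s'$ in $a^{-1}H$. A failure would then also be a failure on $(a^{-1}H,u,u',s')$. As $s'\in Y$, this contradicts the choice of $j$.

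Hence the failures at length $j$ occur on leaves. Let $s\in Y$ be any string of length $j$, and $x$ any leaf, such that $D'$ fails on $(x,u,u',s)$. Let $F'$ be the set given by (6) for $D'$ and $(u,u',s)$. If a proper tree $H$ had $F'(H,\lambda)=F'(x)$, then $D'$ would fail on $(H,u,u',s)$ too, which we have excluded. So $F'$ isolates $x$.

Since $F_k\subseteq F'$, strings isolated by $F_k$ remain isolated, and strings distinguished by $F_k$ remain distinguished. There are two cases.

- If $x\notin J_k$, the set of isolated strings has grown.
- If $x\in J_k$, the scan of $s$ in $x$ stops at $(0,x')$ for some $x'$ with $F_k(x')=F_k(x)$. Failure then means that $L(uxs)\ne L(ux's)$. Since $(u,s)\in F'$, we have $F'(x)\ne F'(x')$.

In both cases the number in condition 3 increases. This number never exceeds $2m$, so $k+1\le2m$.

Repair$(v)$ therefore considers $D'$ with the pair $u,u'$. The string it chooses has length $j$, so the argument above applies to it. One of the extensions has as its $J$ the set of strings isolated by $F'$, and this extension is faithful to $A$. Its signature begins with $n_1,\dots,n_k,j$. The signature of $D$ has the same first $k$ entries, and its next entry exceeds $j$ by the definition of $\kappa$. □

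### 4.2 Closing the Table

Terms of the form $\langle D,u\rangle$ handle the case where the detector would stop inside the right context $v$. Continuing the scan into $v$ would require new features, which would in turn require further ones. We avoid this by noting that only a few bits of information about the stack are relevant in that case.

Fix $v$. For a string $u$ of mode $A$, let $b_v(u)$ be the vector over $GF(2)$ with one coordinate equal to $1$, and a coordinate $L(uxv')$ for each $x\in W_A$ and each suffix $v'\ne v$ of $v$. For a set of strings $B$, define
$$\dim_v(B)=\sum_A\dim\operatorname{span}\{b_v(u) \mid u\in B \text{ has mode } A\}.$$
Then
$$\dim_v(B)\le N(m|v|+1). \tag{7}$$
The learner cannot compute this quantity, since it does not know the modes.

**Lemma 5.** *For each mode $A$, let $D_A\in\mathcal D$ be faithful to $A$. Suppose that $t\in P_v\Sigma\setminus E_v$, and put $B'=B_v\cup Ext(t)$. Then either $\dim_v(B')>\dim_v(B_v)$, or some $D_A$ fails on some $(T_A,u,u',yv)$, where $u,u'\in B'$ have mode $A$ and $y\in K_v$.*

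*Proof.* Assume that neither holds. We show that $Pop(t)$ is self-supporting, which contradicts $t\notin E_v$.

Let $p\in Pop(t)$ have mode $A$, and put $D=D_A$. As the dimension does not increase, there is a set $U\subseteq B_v$ of strings of mode $A$ with
$$b_v(p)=\sum_{u\in U}b_v(u). \tag{8}$$
For each $x\in W_A$ with $(px)^{-1}L\ne\emptyset$, Lemma 2 gives $p_x\in Pop(t)$ with $p_x^{-1}L=(px)^{-1}L$. Take the rule consisting of the terms $\langle D,x,p_x\rangle$ for these $x$, and the terms $\langle D,u\rangle$ for $u\in U$.

Let $y\in K_v$, and let $D$ scan the whole of $yv$. This is the same as scanning it in the proper tree $T_A$, so $D$ does not stop at position $0$. By assumption, $D$ does not fail on $(T_A,u,p,yv)$ for any $u\in U\cup\{p\}$. Also $T_A[u](yv)=L(uyv)$ for these $u$. There are three cases.

1. $D$ stops at $(i,x)$ with $1\le i\le|y|$. Then $L(pyv)=L(p\,x\,y_{>i}\,v)$. This is the true value of $\langle D,x,p_x\rangle$, or is $0$ if $(px)^{-1}L$ is empty. All other terms have value $0$.
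2. $D$ stops at $(i,x)$ with $i>|y|$. Put $v'=(yv)_{>i}$. Then $L(uyv)=L(uxv')$ for all $u\in U\cup\{p\}$. The coordinate $(x,v')$ of (8) gives $L(pyv)=\sum_{u\in U}L(uyv)$, which is the value of the rule.
3. $D$ does not stop. Then $L(uyv)=L(pyv)$ for all $u\in U$. The constant coordinate of (8) shows that $|U|$ is odd, so the rule again has value $L(pyv)$.

The rule is therefore consistent. □

## 5 Algorithm

The learner is given $S$ and has access to two oracles. The membership oracle returns $L(w)$ for any string $w$. The equivalence oracle takes a parity feature grammar $G$, and either confirms that $L(G)=L$ or returns a string on which they differ. Both the representative sample and the counterexamples may be chosen by an adversary, so they cannot be relied on to encode the target.

We bound the total running time. The bound includes $\|S\|$ and the length of the counterexamples, because even the shortest string of $L$ can be exponentially long in $N$. The learner does not know $N$.

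When the table is not closed, the learner cannot tell which alternative of Lemma 5 holds. It therefore enlarges $B_v$ and counts how often it has done so. By (7), a large count implies that a faithful detector has failed. Only then does it repair the detectors, using only the set $B_v$ whose count was too large. This restriction is what keeps the number of detectors polynomial.

**Algorithm 1**

```
Data: a bound m, a sample S, membership and equivalence oracles
Result: a parity feature grammar

K ← {λ}
𝒟 ← all detectors with no levels
for ρ = 1, 2, ... do                                   (round ρ)
    compute V from 𝒟;  B_v ← ∅ and c_v ← 0 for all v ∈ V
    while c_v ≤ ρ(m|v| + 1) for all v ∈ V do
        if there are v ∈ V and t ∈ P_v Σ \ E_v then
            choose one such pair;  B_v ← B_v ∪ Ext(t);  c_v ← c_v + 1
        else
            submit the grammar G of the table to the equivalence oracle
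            if L(G) = L then return G
            add the substrings of the counterexample to K
        end
    end
    Repair(v), for the v whose count exceeded its bound
end
```

The set $\mathcal D$ only grows, and is always closed under deletion of final levels. The number $\ell$ is the length of the longest counterexample so far. Every string chosen by Repair has length at most $\ell$. So all finite entries of signatures are at most $\ell$, and $|v|\le\ell$ for all $v\in V$.

**Lemma 6.** *Algorithm 1 halts. At any point it has started at most $N+N(\ell+2)^{2m}$ rounds.*

*Proof.* In one round the sets $B_v$ are enlarged a bounded number of times. Between enlargements, the sets $Ext_v$ and the available terms are fixed. For each $p\in Ext_v$, the consistent rules for $(p,v)$ form an affine space, possibly empty, which can only shrink as $K$ grows. By Lemma 3, each counterexample lowers the dimension of one of these spaces or empties it. So every round is finite.

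For each mode $A$, let $D_A$ be a detector of least signature among those in $\mathcal D$ that are faithful to $A$. One exists from the start. Consider a round $\rho\ge N$ that ends with Repair$(v)$. In this round $B_v$ was enlarged more than $N(m|v|+1)$ times. By (7), one of the enlargements left $\dim_v(B_v)$ unchanged. Lemma 5 then gives a failure of some $D_A$ on $(T_A,u,u',yv)$. At the end of the round we still have $u,u'\in B_v$ and $y\in K_v$. By Lemma 4, the least signature for $A$ decreases.

The lexicographic order on $(\mathbb N\cup\{\infty\})^{2m}$ is a well-order, and there are at most $N$ modes. So there are finitely many rounds, however long the counterexamples are. At any point, at most $(\ell+2)^{2m}$ signatures can have occurred, which gives the stated bound. □

**Theorem 1.** *Let the target have degree at most $m$ and let $S$ be representative. At any point of Algorithm 1, let $n\ge2$ be an upper bound on $N$, $|\Sigma|$, $\|S\|$ and the lengths of the counterexamples received. Then the time and the number of queries used so far are $n^{O(m^2)}$.*

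*Proof.* By Lemma 6 there have been at most $R=n^{O(m)}$ rounds. In each of them, each $B_v$ is enlarged at most $c=R(mn+1)+1$ times.

We first bound the sets $B_v$, without reference to the number of detectors. An enlargement adds strings at most $n+1$ letters longer than the longest string in $P_v$. The left parts of new contexts come from some $B_v$ or from existing contexts. So all strings in the sets $P_v$ have length at most $Rc(n+1)$. Since $|Ext(t)|\le(|t|+1)(n^2+1)$, every $B_v$ has size at most some $b=n^{O(m)}$.

There are at most $(n^2+1)^m$ detectors with no levels. Each detector receives at most $2^mb^2$ extensions per round, hence $n^{O(m)}$ in all. No detector has more than $2m$ levels, so $|\mathcal D|=n^{O(m^2)}$. By (6), $|F_{k+1}|\le(n+1)|F_k|+2$, so each detector has $n^{O(m)}$ contexts.

It follows that $V$, the sets $P_v$ and $Ext_v$, and the set of terms all have size $n^{O(m^2)}$. There are at most $R|V|c$ enlargements in total. While these sets are fixed, each pair $(p,v)$ accounts for at most one more counterexample than there are terms, by the argument in Lemma 6. So the number of counterexamples and the size of $K$ are $n^{O(m^2)}$. Computing true values, finding the sets $E_v$ and running Repair all take time polynomial in these quantities. □

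**Theorem 2.** *There is a deterministic algorithm with the following property. Let $L$ be accepted by a DPDA as in Definition 1, of degree at most $m\ge1$. Given any representative sample for this DPDA, membership queries, and equivalence queries on parity feature grammars, the algorithm returns a parity feature grammar for $L$ in time $n^{O(m^2)}$, with $n$ as in Theorem 1. It need not be told $m$ or $N$.*

*Proof.* If $m$ is known, this follows from Lemma 6 and Theorem 1, since Algorithm 1 returns only a grammar confirmed by the oracle. Otherwise interleave copies of Algorithm 1 with bounds $1,2,\dots$, giving copy $j$ a fraction $2^{-j}$ of the steps, and return the first confirmed grammar. □

Equivalence queries can be replaced by random examples.

**Corollary 1.** *Fix $m$, let the target have degree at most $m$, and let examples be drawn from any distribution on strings of length at most $n$, where $n$ also bounds $N$, $|\Sigma|$ and $\|S\|$. Given a representative sample $S$ and membership queries, one can find, with probability at least $1-\delta$, a parity feature grammar with error at most $\epsilon$. The time is polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

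*Proof.* Use Angluin's simulation [6]. Answer the $i$th equivalence query by testing the grammar on $\lceil\epsilon^{-1}(\ln(1/\delta)+i\ln2)\rceil$ fresh examples. A grammar with error above $\epsilon$ passes with probability at most $2^{-i}\delta$, and each test takes polynomial time. □

The sample can itself be random. Suppose that, for each exit of each mode, a random example contains a corresponding exit word with probability at least $\mu$. Then $\lceil\mu^{-1}\ln(mN/\delta)\rceil$ examples are representative with probability at least $1-\delta$.

## 6 Discussion

We first consider the size of the classes. Finite automata have degree zero, and the empty sample is representative for them. Simple deterministic languages have degree at most one. So do the two languages that [1] gives as lying outside its method, $\{a^ib \mid i>0\}\cup\{a^ic^j \mid i>j>0\}$ and $a^+\cup\{a^ib^j \mid i<j\}$. The union over all degrees is the whole class of deterministic context free languages. The parameter is modelled on Harrison and Havel's degree of a strict deterministic language [7].

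The closest earlier results concern simple deterministic languages. Ishizaka [4] learns them without a sample, using general context free grammars as hypotheses. Tajima et al. [5] use a representative sample and simple grammars. Each is stronger than Theorem 2 in one respect on that class. We know of no previous polynomial bound in this model for all two-state DPDAs.

Other polynomial query algorithms impose a distributional condition [8, 9], are given the structure of the strings or the stack action of each letter [10, 11], or restrict the stack to a counter [12]. General context free grammars cannot be predicted in polynomial time with membership queries, under cryptographic assumptions [13].

Several ingredients have earlier sources. Computing the contexts of a string from those of its substrings is the idea of [1]. Recognising a constituent by the first prefix that passes a test goes back to [4], and Kanazawa and Yoshinaka [2] study categories that depend on the distributions of substrings in general. Trees with variables at the leaves are standard in work on DPDA equivalence [14]. Jančar and Šíma [15] use two queries to detect a matching point in a deterministic language. The linear algebra follows the learning of multiplicity automata [16]. The new steps are Lemma 4, which repairs a detector while keeping at most $2m$ levels, and Lemma 5, which locates the cause of a failure in a set whose size does not depend on the number of detectors.

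Three questions remain open. The sample supplies the exit words in Lemmas 1 and 2, and we have not shown that counterexamples alone can replace it. We have not determined how the exponent must grow with $m$, and the present exponent is too large for practical use. Finally, we do not obtain a pushdown automaton as output.

*Linguistics.* A concern of [1] is that agreement features multiply the categories of a grammar. Theorem 2 separates two roles that such features can play in a deterministic parser. Information handed down to a constituent can be kept in stack symbols, so it affects only the size of the automaton. Information that a completed constituent reports to its surroundings is carried by its exit, and only this enters the exponent.
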